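# Limits to Improving the Quantum Projection Filter on a Given Submanifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved quantum projection filter of Gao, Zhang and Petersen is defined by a local optimality criterion. We ask how much better any estimator with values in the same exponential family can be on a time interval $[0,T]$. We consider one perfect homodyne detector, with Hamiltonian and coupling operator of norm at most one, and measure errors by root mean infidelity. Suppose that the submanifold operators span an algebra containing the identity, and that the filter starts at the true state and is reflected at the boundary of the family. If some estimator has error at most $\varepsilon$ on $[0,T]$, then the filter has error at most $C(1+T)\sqrt\varepsilon$, where $C$ is an absolute constant. A qubit under feedback attains this order for $1\le T\le c\varepsilon^{-1/2}$. For a self-adjoint coupling operator in the algebra, the worst-case tracking time is $\varepsilon^{-1}$ up to a logarithm. For every span that contains the identity but is not an algebra, the filter can fail in time $O(\log(1/\varepsilon))$. The earlier Stratonovich projection filter can fail as quickly even on an algebra.

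**Keywords.** Quantum projection filters; lower bounds; best approximation; fidelity; quantum feedback.

## 1 Introduction

A quantum projection filter replaces the conditional state of a monitored system by a state from a small parametric family. The method goes back to Brigo, Hanzon and LeGland (1999) in the classical case and to van Handel and Mabuchi (2005) in the quantum case. Gao, Zhang and Petersen (2019) projected the Stratonovich filter equation onto an exponential family generated by commuting operators $A_1,\dots,A_m$. Following Armstrong and Brigo (2019), they later changed the drift to minimize a truncated Taylor expansion of the error (Gao et al., 2020). We call these the *earlier filter* and the *improved filter*. The improvement was supported by simulation, and the analysis of the error, including that caused by an unknown initial state, was left open.

Existing guarantees concern special dynamics. Gao et al. (2019) bound the local residuals for non-demolition measurements, and prove input-to-state stability for a class of systems that converge to a pure state. Ramadan, Amini and Mason (2023) extend the residual bound to imperfect detection, and list noncommuting Hamiltonians as an open direction. Amini, Mason and Ramadan (2024) use a projection filter for stabilization. Exact reductions, and obstructions to them, are studied by Grigoletto, Pellegrini and Ticozzi (2025), Sarlette, Elouard and Rouchon (2025) and Emerson (2026). The closest result in form is Lubich's (2005) quasi-optimality theorem for deterministic variational dynamics, whose constants depend on the curvature of the manifold. We know of no earlier comparison between a quantum projection filter and the best approximation from its family.

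This paper makes that comparison, with no assumption of mixing, non-demolition or full rank. When $\mathcal A=\operatorname{Span}_{\mathbb R}\{A_i\}$ is an algebra containing $I$, we prove a lower bound on the error of every estimator with values in the family, recursive or not. The bound depends only on the time horizon and on the error of the improved filter.

The results can be summarized through the *tracking time*. This is the infimum of the times at which a correctly initialized filter can have error $1/10$ although the true state has so far stayed within error $\varepsilon$ of the family. With $I\in\mathcal A$, operators of norm at most one, and reflection at the boundary as in Section 2, the worst cases as $\varepsilon\to0$ are as follows.

| Filter | Class of systems | Tracking time |
|---|---|---|
| Improved | $\mathcal A$ an algebra, feedback allowed | of order $\varepsilon^{-1/2}$ |
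| Improved | $\mathcal A$ an algebra, $L=L^\dagger\in\mathcal A$, with or without feedback | between $c/(\varepsilon\log\frac1\varepsilon)$ and $C/\varepsilon$ |
| Improved | any fixed $\mathcal A$ that is not an algebra, $H=0$ | at most $C_{\mathcal A}\log\frac1\varepsilon$ |
| Earlier | $\mathcal A$ the diagonal $3\times3$ matrices, $H=0$ | at most $C\log\frac1\varepsilon$ |

The main difficulty is that the filter equations are singular where a population vanishes, and the geometry of mixed states is singular where an eigenvalue vanishes. We handle the first by working with amplitudes. For the second we construct a square root of the true state whose coefficients are bounded independently of its spectrum.

**Notation.** For $n\times n$ matrices, $\langle a,b\rangle=\operatorname{Re}\operatorname{Tr}(a^\dagger b)$, $\|a\|_F$ is the associated norm, and $\|a\|$ is the operator norm. The fidelity of two states is $F(\rho,\sigma)=(\operatorname{Tr}|\sqrt\rho\sqrt\sigma|)^2$. We put $z^-=\max(-z,0)$ and write $\doteq$ for equality up to the differential of a martingale. The positive constants $c,C$ are absolute and may change from line to line.

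## 2 The Quantum Filter and Its Projections

Let $Y$ be a Wiener process under a reference measure with expectation $\mathbb E$. The coupling operator $L$ is constant. The Hamiltonian $H_t$ is progressively measurable in the filtration of $Y$, which covers both constant Hamiltonians and feedback. Throughout,
$$\|H_t\|\le1,\qquad\|L\|\le1 .$$
Any bounded system is brought to this form by rescaling time. With $G_t=-\mathrm iH_t-\frac12L^\dagger L$, the unnormalized quantum filter is
$$d\bar\rho_t=\mathscr L_t^\dagger(\bar\rho_t)\,dt+(L\bar\rho_t+\bar\rho_tL^\dagger)\,dY_t,\qquad \mathscr L_t^\dagger(\rho)=G_t\rho+\rho G_t^\dagger+L\rho L^\dagger, \tag{1}$$
with $\bar\rho_0=\rho_0$. The conditional state is $\rho_t=\bar\rho_t/\operatorname{Tr}\bar\rho_t$, and the physical law of the record up to time $t$ has density $\operatorname{Tr}\bar\rho_t$. We have $\bar\rho_t=\varphi_t\varphi_t^\dagger$, where
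$$d\varphi_t=G_t\varphi_t\,dt+L\varphi_t\,dY_t,\qquad\varphi_0=\sqrt{\rho_0}. \tag{2}$$

Fix a state $\rho_*$ and commuting self-adjoint operators $A_1,\dots,A_m$ whose real span $\mathcal A$ contains $I$. The submanifold consists of the operators
$$\bar\rho_\theta=e^{\frac12\sum_i\theta_iA_i}\,\rho_*\,e^{\frac12\sum_i\theta_iA_i}.$$
Its Fisher matrix $r_{ij}=\operatorname{Tr}(\bar\rho_\theta A_iA_j)$ is assumed invertible. Both projection filters start at $\theta=0$. Gao et al. take $\rho_*=\rho_0$; we also allow a wrong initial guess.

The Fisher projection $X\mapsto\sum r^{ij}\operatorname{Tr}(XA_j)\,\partial_i\bar\rho_\theta$ preserves $\operatorname{Tr}(XA)$ for all $A\in\mathcal A$. In Theorem 4.1 of Gao et al. (2020), the diffusion is the projection of $L\bar\rho_\theta+\bar\rho_\theta L^\dagger$. The Stratonovich drift is the projection of the difference between $\mathscr L^\dagger(\bar\rho_\theta)$ and the Itô correction of $\bar\rho_{\theta_t}$. Restoring that correction shows that the improved filter is
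$$d\operatorname{Tr}(A\bar\rho_\theta)=\operatorname{Tr}\big(A\mathscr L_t^\dagger(\bar\rho_\theta)\big)dt+2\operatorname{Re}\operatorname{Tr}(AL\bar\rho_\theta)\,dY,\qquad A\in\mathcal A. \tag{3}$$
This agrees with their Remark 4.2. The earlier filter is
$$d\operatorname{Tr}(A\bar\rho_\theta)=2\operatorname{Re}\operatorname{Tr}\big(A(G_t-\tfrac12L^2)\bar\rho_\theta\big)dt+2\operatorname{Re}\operatorname{Tr}(AL\bar\rho_\theta)\circ dY . \tag{4}$$
Since the moments have Jacobian $(r_{ij})$, these equations determine $\theta_t$. The classical link between projection and moment equations is due to Brigo et al. (1999).

**Definition 2.1.** Let $\mathbb S$ be the closure of $\{\bar\rho_\theta/\operatorname{Tr}\bar\rho_\theta\}$. An *estimator* is any adapted $\mathbb S$-valued process $\sigma$. Its error, and the best approximation error on $[0,T]$, are
$$E_t(\sigma)=\Big(\mathbb E\big[\operatorname{Tr}\bar\rho_t\,(1-F(\rho_t,\sigma_t))\big]\Big)^{1/2},\qquad
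\varepsilon_T=\sup_{t\le T}\Big(\mathbb E\big[\operatorname{Tr}\bar\rho_t\min_{\sigma\in\mathbb S}(1-F(\rho_t,\sigma))\big]\Big)^{1/2}.$$
We write $E_t^{\rm imp}$ and $E_t^{\rm ear}$ for the errors of the normalized solutions of (3) and (4).

**From here to the end of Section 4, $\mathcal A$ is an algebra.** It is then spanned by orthogonal projections $P_1,\dots,P_m$ with sum $I$, and $\operatorname{Tr}(P_j\rho_*)>0$. This includes the design in Section 5 of Gao et al. (2020), and the design in their Corollary 4.2 when $L$ is invertible.

The matrices $e_j=P_j\sqrt{\rho_*}/\|P_j\sqrt{\rho_*}\|_F$ are orthonormal. Let $V$ be their real span and $V_+$ the cone of their nonnegative combinations. Let $\Pi$ be the orthogonal projection onto $V$, let $Q=1-\Pi$, and let $\mu(a)$ be the distance from $a$ to $V_+$. Then $\mathbb S=\{\chi\chi^\dagger:\chi\in V_+,\ \|\chi\|_F=1\}$. Since $e_i^\dagger e_j=0$ for $i\ne j$,
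$$\chi^\dagger\chi'\ge0\qquad\text{for all }\chi,\chi'\in V_+ . \tag{5}$$
Uhlmann's (1976) theorem states that, for nonzero $a,b$,
$$\|a\|_F^2\Big(1-F\Big(\frac{aa^\dagger}{\|a\|_F^2},\frac{bb^\dagger}{\|b\|_F^2}\Big)\Big)=\min_{U\text{ unitary},\ \lambda\ge0}\|aU-\lambda b\|_F^2 . \tag{6}$$
In particular, $\varepsilon_T^2=\sup_{t\le T}\mathbb E\min_U\mu(\varphi_tU)^2$.

Write $\bar\rho_\theta=\psi\psi^\dagger$ with $\psi=\sum x_je_j\in V_+$, and put $\nu_j=P_jQL\psi$. Equation (3) becomes
$$d(x_j^2)=\big(2x_j\langle e_j,G\psi\rangle+\langle e_j,L\psi\rangle^2+\|\nu_j\|_F^2\big)dt+2x_j\langle e_j,L\psi\rangle\,dY. \tag{7}$$
While all $x_j>0$, Itô's formula shows that this is equivalent to
$$d\psi=\Pi G\psi\,dt+\Pi L\psi\,dY+dk,\qquad k=\sum_jk_je_j,\qquad 2x_j\,dk_j=\|\nu_j\|_F^2\,dt. \tag{8}$$
The coordinates $\theta$ break down if some $x_j$ reaches zero. Equation (8), with each $k_j$ required to be continuous and nondecreasing, continues the filter by reflection.

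**Proposition 2.1.** *For each initial value with all $x_j>0$, equation (8) has a unique continuous adapted $V_+$-valued solution on $[0,\infty)$ with nondecreasing $k_j$. The process $\|\psi\|_F^2$ is a strictly positive martingale with finite moments of all orders. For any two solutions, $\|\psi-\psi'\|_F^2$ is a supermartingale.*

*Proof.* See Appendix.

The improved filter means this solution with $\psi_0=\sqrt{\rho_*}$. It coincides with the filter of Gao et al. (2020) for as long as the latter exists. The last assertion of Proposition 2.1 is an analogue of the fidelity submartingale for exact filters (Rouchon, 2011).

## 3 A Regular Square Root of the Quantum Trajectory

If $\varepsilon_T$ is small, then $\varphi_tU_t$ is close to $V_+$ for some unitary $U_t$. The optimal $U_t$ may be very irregular. We replace it, on short time intervals, by the unitary that aligns the square root with its initial value in the sense of Uhlmann (1986).

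**Lemma 3.1.** *For each matrix $a$ there is a smooth unitary-valued map $W_a$ on $\{K:\|K-I\|<1\}$, Borel in $a$ and with $W_a(I)=I$, that has the following properties.*

*(i) On $\|K-I\|\le\frac12$, the first two derivatives of $W_a$ are bounded by $C$, all norms being operator norms.*

*(ii) Let $0<\varepsilon\le e^{-2}$ and $\|K-I\|\le c_0/\log(1/\varepsilon)$, where $c_0\le 1$ is a positive absolute constant. Then $b=KaW_a(K)$ satisfies, for every unitary $U$,*
$$\|b-bU\|_F\le C\big(\mu(a)+\mu(bU)+\varepsilon\|a\|_F\big).$$

*Proof.* See Appendix.

**Theorem 3.1.** *Let $0<\varepsilon\le e^{-2}$ and $\varepsilon_T\le\varepsilon$. Put $\ell=\log(1/\varepsilon)$, $h=c\ell^{-3}$ and $t_i=\min(ih,T)$. There is an adapted process $\xi$ on $[0,T]$ with $\xi\xi^\dagger=\bar\rho$ and $\mu(\xi_0)\le\varepsilon$ such that*
$$\mathbb E\,\mu(\xi_t)^2\le C\varepsilon^2,\qquad\mathbb E\|\xi_{t_i}-\xi_{t_i-}\|_F^2\le C\varepsilon^2. \tag{9}$$
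*On each step $[t_i,t_{i+1})$ it satisfies*
$$d\xi=\tilde G\xi\,dt+\tilde L\xi\,dY,\qquad\tilde La=La+aB,\qquad\tilde Ga=Ga+LaB+a\Omega, \tag{10}$$
*where $B,\Omega$ are adapted and*
$$B^\dagger=-B,\qquad\Omega+\Omega^\dagger+B^\dagger B=0,\qquad\|B\|+\|\Omega\|\le C. \tag{11}$$
*If $L=L^\dagger\in\mathcal A$, one can take $B=0$ and $h=c/\ell$.*

*Proof.* See Appendix.

The maps $\tilde G,\tilde L$ have norm at most $C$ with respect to $\|\cdot\|_F$. From (11) and $G+G^\dagger+L^\dagger L=0$ we obtain $2\langle a,\tilde Ga\rangle+\|\tilde La\|_F^2=0$. By polarization,
$$\langle\tilde Ga,b\rangle+\langle a,\tilde Gb\rangle+\langle\tilde La,\tilde Lb\rangle=0. \tag{12}$$

## 4 A Lower Bound for All Estimators on the Submanifold

Let $d_0=\min_U\|\sqrt{\rho_0}\,U-\sqrt{\rho_*}\|_F$ be the Bures distance between the true and the assumed initial state.

**Theorem 4.1.** *Let $\mathcal A$ be an algebra containing $I$, and let $\|H_t\|,\|L\|\le1$. Then, for every $T\ge0$, the improved filter (8) satisfies*
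$$E_T^{\rm imp}\le d_0+C(1+T)\sqrt{\varepsilon_T}.$$
*The constant is independent of $n$, $m$, $\rho_0$ and $\rho_*$.*

*Proof.* Errors never exceed one, so we may assume $\varepsilon_T\le e^{-2}$. Take $\varepsilon>0$ with $\varepsilon_T\le\varepsilon\le e^{-2}$, and let $\xi$ be given by Theorem 3.1. Put
$$\delta=\psi-\xi,\qquad D^2=\sup_{t\le T}\mathbb E\|\delta_t\|_F^2,\qquad z_j=\langle e_j,\xi\rangle .$$
By (6), $E^{\rm imp}_T\le D$. We shall use
$$\mathbb E\|\psi_t\|_F^2=\mathbb E\|\xi_t\|_F^2=1,\qquad\mu(\xi)^2=\|Q\xi\|_F^2+\sum_j(z_j^-)^2,\qquad\varepsilon/h\le C\sqrt\varepsilon .$$
Let $\chi\in V_+$ be nearest to $\xi_0$. By (5), $\|\chi-\psi_0\|_F=\min_U\|\chi U-\psi_0\|_F\le\varepsilon+d_0$. Hence $\|\delta_0\|_F\le d_0+2\varepsilon$.

*Step 1. The filter is unchanged by the choice of square root.* We claim that
$$d\psi=\Pi\tilde G\psi\,dt+\Pi\tilde L\psi\,dY+d\tilde k,\qquad\text{with every }\tilde k_j\text{ nondecreasing.} \tag{13}$$
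Since $B^\dagger=-B$, each $e_jB$ is orthogonal to $V$. Thus $\Pi\tilde L\psi=\Pi L\psi$, and by (11) the equation in (13) holds with
$$d\tilde k_j=dk_j+\big(\langle e_jB,\nu_j\rangle+\tfrac12x_j\|e_jB\|_F^2\big)dt .$$
The singular parts of $d\tilde k_j$ and $dk_j$ agree. The density $\dot k_j$ of the absolutely continuous part satisfies $2x_j\dot k_j=\|\nu_j\|_F^2$ almost everywhere. Where $x_j>0$, the density of $d\tilde k_j$ is therefore $\|\nu_j+x_je_jB\|_F^2/(2x_j)$. Where $x_j=0$, we have $\nu_j=0$ almost everywhere, and the density is $\dot k_j$. Both are nonnegative, which proves (13).

The squared norms of $\psi$ and $\xi$ are martingales. Applying the product rule to $\langle\psi,\xi\rangle$ and using (12) gives, on each step,
$$d\|\delta\|_F^2\doteq2\langle\tilde G\psi,Q\xi\rangle\,dt+2\langle Q\tilde L\psi,Q\tilde L\xi\rangle\,dt-2\sum_jz_j\,d\tilde k_j . \tag{14}$$
By (9), the first term contributes at most $CT\varepsilon$ in expectation.

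*Step 2. The diffusion normal to $V$.* On each step,
$$d\|Q\xi\|_F^2\doteq\big(2\langle Q\xi,\tilde G\xi\rangle+\|Q\tilde L\xi\|_F^2\big)dt .$$
By (9), the integral of $\mathbb E\|Q\tilde L\xi\|_F^2$ over one step is at most $C(\varepsilon^2+\varepsilon h)\le C\varepsilon h$. Its integral over $[0,T]$ is thus at most $C(1+T)\varepsilon$. Write $\tilde L\psi=\tilde L\xi+\tilde L\delta$ and apply the Cauchy–Schwarz inequality. The second term of (14) then contributes at most
$$C(1+T)(\varepsilon+\sqrt\varepsilon\,D). \tag{15}$$

*Step 3. The boundary term.* Write $dz_j=\alpha_j\,dt+\beta_j\,dY$ on one step, so that $\sum_j\mathbb E\alpha_j^2\le C$. The Itô formula for functions with a Lipschitz derivative gives
$$d(z_j^-)^2=\big(-2z_j^-\alpha_j+1_{\{z_j<0\}}\beta_j^2\big)dt-2z_j^-\beta_j\,dY .$$
Put $q_j=\int1_{\{z_j<0\}}\beta_j^2\,dt$ and $S_j=\sup z_j^-$, both over this step. Taking expectations and using (9) gives $\sum_j\mathbb Eq_j\le C\varepsilon h$. By the Burkholder–Davis–Gundy inequality, the expected supremum of the martingale term is at most
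$$C\,\mathbb E[S_j\sqrt{q_j}]\le\tfrac12\mathbb ES_j^2+C\,\mathbb Eq_j .$$
It follows that $\sum_j\mathbb ES_j^2\le C\varepsilon h$.

Divide $[0,T]$ into at most $1+T$ intervals of length at most one. Each such interval $J$ meets at most $C/h$ steps, so
$$\sum_j\mathbb E\sup_J(z_j^-)^2\le C\varepsilon. \tag{16}$$
Between grid times, (10) and (13) give
$$d\tilde k=d(\Pi\delta)-\Pi\tilde G\delta\,dt-\Pi\tilde L\delta\,dY .$$
The jumps of $\xi$ in $J$ have total $L^2$ norm at most $C\varepsilon/h\le C\sqrt\varepsilon$. Hence the increment of $\tilde k$ over $J$ has $L^2$ norm at most $C(D+\sqrt\varepsilon)$. Because each $\tilde k_j$ is nondecreasing, (16) and the Cauchy–Schwarz inequality yield
$$\mathbb E\sum_j\int_Jz_j^-\,d\tilde k_j\le C\sqrt\varepsilon\,(D+\sqrt\varepsilon).$$
So the third term of (14) also contributes at most (15).

*Step 4. Conclusion.* Each jump of $\xi$ increases $\mathbb E\|\delta\|_F^2$ by at most $C(\varepsilon D+\varepsilon^2)$. There are at most $C(1+T)/h$ jumps, and their total is again at most (15). Therefore
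$$D^2\le(d_0+2\varepsilon)^2+C(1+T)(\varepsilon+\sqrt\varepsilon\,D).$$
This gives $D\le d_0+C(1+T)\sqrt\varepsilon$. Let $\varepsilon\downarrow\varepsilon_T$. $\square$

Every estimator satisfies $\sup_{t\le T}E_t(\sigma)\ge\varepsilon_T$. This gives the lower bound.

**Corollary 4.1.** *Under the assumptions of Theorem 4.1, with $\rho_*=\rho_0$, every estimator $\sigma$ with values in $\mathbb S$ satisfies*
$$\sup_{t\le T}E_t(\sigma)\ge c\left(\frac{E_T^{\rm imp}}{1+T}\right)^2 .$$

**Remark 4.1.** The competitor may use any drift, any metric, a Taylor expansion of any order, or the exact filter itself. It is compared with the improved filter along the same controlled system. The feedback may in particular be computed from the improved filter, provided that the closed loop has a strong solution.

For the self-adjoint design of Gao et al. (2020), the dependence on time is better.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, suppose that $L=L^\dagger\in\mathcal A$. If $0<\varepsilon\le e^{-2}$ and $\varepsilon_T\le\varepsilon$, then*
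$$E_T^{\rm imp}\le d_0+C\sqrt{(1+T)\varepsilon}+C(1+T)\,\varepsilon\log(1/\varepsilon).$$

*Proof.* Use Theorem 3.1 with $B=0$ and $h=c/\ell$. Then $\tilde k=k$. Since $L=\sum\lambda_jP_j$ with real $\lambda_j$, we have $QL\psi=0$. So the second term of (14) vanishes, and $x_j\,dk_j=0$.

The continuous process $\hat x_j=x_j\exp(-\lambda_jY_t+\lambda_j^2t/2)$ has finite variation, and $d\hat x_j$ is a positive multiple of $\langle e_j,G\psi\rangle dt+dk_j$. Any continuous function of finite variation satisfies $1_{\{\hat x_j=0\}}d\hat x_j=0$. Hence
$$dk_j=-1_{\{x_j=0\}}\langle e_j,G\psi\rangle\,dt .$$
By (9), the first and third terms of (14) now contribute at most $CT\varepsilon$. Counting the jumps as in Step 4 gives
$$D^2\le(d_0+2\varepsilon)^2+C(1+T)(\varepsilon+\varepsilon\ell D),$$
and the claim follows. $\square$

**Remark 4.2.** A square root of the best approximation error also appears in Falk's (1974) estimate for variational inequalities, which suggested the direct comparison (14). In both theorems the initial mismatch $d_0$ enters with coefficient one at every time.

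## 5 Comparison Study

In this section $\rho_*=\rho_0$, and all systems satisfy $\|H_t\|,\|L\|\le1$. In every example the estimator that beats the filter is constant in time.

**Theorem 5.1.** *Let $\mathcal A$ be the real diagonal $2\times2$ matrices, and let $\alpha>0$ be small enough.*

*(a) There is a qubit with a feedback Hamiltonian for which $\varepsilon_T\le C\alpha^2$ and $E_T^{\rm imp}\ge\alpha T/3$ whenever $1\le T\le1/\alpha$.*

*(b) There is a qubit with a constant Hamiltonian and $L=\gamma\sigma_z$, $\gamma>0$, for which $\varepsilon_T\le3\alpha$ and $E_T^{\rm imp}\ge\alpha T/6$ whenever $8\le T\le1/\alpha$.*

Part (a) shows that the square root and the linear factor in Theorem 4.1 are attained simultaneously. Part (b) shows that the tracking time given by Theorem 4.2 is optimal up to the logarithm.

*Proof.* (a) Let $r=(r_1,r_2,r_3)$ be the true Bloch vector. Put $\beta=\alpha^2$, start from $r=(\sin\beta,0,\cos\beta)$, and take
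$$L=-\tfrac{\mathrm i}2(\sigma_z-\alpha\sigma_x),\qquad H_t=\tfrac12u_t\sigma_x+\tfrac\alpha4\sigma_y,\qquad u=\max\{-1,\min\{1,r_2/\beta\}\}.$$
Since $L+L^\dagger=0$, the physical and reference measures agree. The state remains pure, and (1) reads
$$\begin{aligned}
dr_1&=-\tfrac12r_1\,dt-r_2\,dY,\\
dr_2&=-\big(ur_3+\tfrac12(1+\alpha^2)r_2\big)dt+(r_1+\alpha r_3)\,dY,\\
dr_3&=\big(ur_2-\alpha r_1-\tfrac12\alpha^2r_3\big)dt-\alpha r_2\,dY .
\end{aligned}$$
The coefficients are Lipschitz on the Bloch ball, so there is a strong solution.

The family $\mathbb S$ is the half circle $(\sin\vartheta,0,\cos\vartheta)$, $0\le\vartheta\le\pi$. By (3), the filter obeys the third equation with $r_2=0$, that is,
$$\dot\vartheta=\alpha+\tfrac12\alpha^2\cot\vartheta .$$
Hence $\vartheta_t\ge\alpha t$ for $t\le1/\alpha$.

We now show that the true state stays near the north pole. Let $\zeta$ be the first time at which $|r_1|$ or $|r_2|$ equals $\alpha$, and let $\mathscr G$ be the generator. Before $\zeta$ we have $r_3\ge\frac12$ and $|r_1+\alpha r_3|\le2\alpha$. With $\lambda=1/(8\beta)$ and $f=\cosh(\lambda r_2)$,
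$$\mathscr Gf\le\tfrac\lambda2\big(-|u||\sinh(\lambda r_2)|+\tfrac12f\big)\le\tfrac\lambda8(5-f).$$
For the last inequality, use $|u|=1$ and $|\sinh|\ge\frac34\cosh$ when $|\lambda r_2|\ge1$, and use $f\le\cosh1$ otherwise. Dynkin's formula gives
$$\mathbb E[f_t1_{\{t<\zeta\}}]\le5,\qquad\mathbb Ef_{t\wedge\zeta}\le1+t/\beta .$$
In particular $\mathbb E[r_2(t)^61_{\{t<\zeta\}}]\le C\beta^6$. Next,
$$\mathscr Gr_1^6=-3r_1^6+15r_1^4r_2^2\le-r_1^6+Cr_2^6 .$$
This gives $\mathbb E[r_1(t)^61_{\{t<\zeta\}}]\le C\beta^6$ and $\mathbb E\,r_1(t\wedge\zeta)^6\le C\beta^6(1+t)$. For $t\le1/\alpha$, Markov's inequality yields
$$\Pr(\zeta\le t)\le C\beta^3(1+t)+\frac{1+t/\beta}{\cosh(1/(8\alpha))}\le C\beta^2 .$$
Before $\zeta$ we have $1-r_3\le r_1^2+r_2^2$. So $\mathbb E(1-r_3(t))\le C\beta^2$, and the north pole is an estimator with error at most $C\alpha^2$.

On pure qubit states, $\sqrt{1-F}$ is half the Euclidean distance between the Bloch vectors. The triangle inequality gives
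$$E^{\rm imp}_T\ge\sin(\alpha T/2)-C\alpha^2\ge\alpha T/3 .$$

(b) Take $H=\frac12(\sigma_z+\alpha\sigma_y)$ and start from $r=(\sin\alpha,0,\cos\alpha)$. First let $\gamma=0$. The true state precesses about $(0,\alpha,1)$ and stays within an angle $4\alpha$ of its starting point, so $\varepsilon_T\le2\alpha$. The filter obeys $\dot\vartheta=\alpha$. For $8\le T\le1/\alpha$ its angle from the true state is at least $\alpha T/2$, so $E_T^{\rm imp}\ge\alpha T/5$.

On $[0,1/\alpha]$ the filter stays in a compact subset of $0<\vartheta<\pi$. The solutions of (1) and (3) therefore converge to these solutions as $\gamma\to0$, uniformly on this interval in probability. The densities $\operatorname{Tr}\bar\rho_t$ are bounded in $L^2$, so the stated bounds hold for small $\gamma>0$. $\square$

The two remaining examples rest on one observation. Let $H=0$, and let $P$ be an orthogonal projection with $PL=LP=0$ and $\operatorname{Tr}(P\rho_0)=1-\varepsilon^2$. By (2), $P\varphi_t=P\sqrt{\rho_0}$ and $\mathbb E\|(I-P)\varphi_t\|_F^2=\varepsilon^2$. We also have $|\operatorname{Tr}P(\rho-\sigma)|\le\sqrt{1-F(\rho,\sigma)}$ (Fuchs and van de Graaf, 1999). Together with (6), this gives, for all $t$ and every deterministic state $\sigma$,
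$$E_t(\rho_0)\le2\varepsilon,\qquad E_t(\sigma)\ge1-\varepsilon^2-\operatorname{Tr}(P\sigma). \tag{17}$$

**Theorem 5.2.** *Let $\mathcal A$ be any real span of commuting self-adjoint operators that contains $I$ and is not an algebra. There are an operator $L$ and a constant $C_{\mathcal A}$ such that the following holds with $H=0$. For every $0<\varepsilon<\frac12$ there is a positive definite $\rho_0$ with $\varepsilon_t\le2\varepsilon$ for all $t$, and*
$$E_T^{\rm imp}>1-\varepsilon\qquad\text{for some }T\le C_{\mathcal A}\log(1/\varepsilon).$$
*The solution $\theta_t$ of (3) exists on $[0,T]$.*

*Proof.* Choose a basis $A_1,\dots,A_m$ of $\mathcal A$ and a joint orthonormal eigenbasis $|i\rangle$. Let $a_i\in\mathbb R^m$ list the eigenvalues on $|i\rangle$. These vectors span $\mathbb R^m$. If the distinct ones were linearly independent, $\mathcal A$ would consist of all real functions of the joint eigenvalues and would be an algebra.

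So there is a minimal relation $\sum c_ia_i=0$ among pairwise distinct $a_i$. Since $I\in\mathcal A$, we have $\sum c_i=0$, and the relation has at least three terms. After rescaling, at least two coefficients are positive and one of them, $c_o$, equals one. Let $J_+$ index the other positive coefficients and $J_-$ the negative ones. Put
$$g=\sum_{J_+}c_i>0,\qquad N=|J_-|,\qquad L=N^{-1/2}\sum_{i\in J_-}|o\rangle\langle i| .$$
Then $\sum_{J_-}|c_i|=1+g$. By minimality, $J_+\cup J_-$ extends to a set $J$ that indexes a basis of $\mathbb R^m$, and $o\notin J$.

First let $\rho_0$ be diagonal with support $J$. Give each $i\in J_+$ the weight $(1-\varepsilon^2)c_i/g$, and put at least half of the remaining weight $\varepsilon^2$ on $J_-$. The submanifold then consists of all diagonal matrices with positive entries $p_i$ on $J$ and zeros elsewhere. The noise term in (3) vanishes. With $u=\sum_{J_-}p_i$, equation (3) is
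$$N\sum_J\dot p_ia_i=ua_o-\sum_{J_-}p_ia_i .$$
Substitute $a_o=-\sum_{J_+\cup J_-}c_ia_i$. This gives $N\dot p_i=-c_iu$ on $J_+$ and $N\dot p_i=|c_i|u-p_i$ on $J_-$, while the other entries are constant. Hence $\dot u=gu/N$.

The total weight on $J_+$ is $1-\varepsilon^2-(u_t-u_0)$, and it remains distributed in proportion to the $c_i$. It falls to $\varepsilon/2$ at a time $T\le(N/g)\log(2/\varepsilon^2)$. Up to that time all $p_i$ are positive and their sum is one. Apply (17) with $P=\sum_{J_+}|i\rangle\langle i|$ to obtain
$$E_T^{\rm imp}\ge1-\varepsilon^2-\varepsilon/2>1-\varepsilon .$$

Finally, move a small weight from $J_-$ to the indices outside $J$, so that $\rho_0$ is positive definite. Equation (3) is still an ordinary differential equation for $\theta$. It depends smoothly on this weight near the compact trajectory just found. The strict inequality therefore persists, and (17) still applies. $\square$

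Theorems 4.1 and 5.2 show that, among spans containing $I$, the tracking time of the improved filter is bounded below by a positive power of $1/\varepsilon$ exactly when the span is an algebra. The last example shows that the change of drift made by Gao et al. (2020) is also needed.

**Theorem 5.3.** *Let $\mathcal A$ be the real diagonal $3\times3$ matrices, let $0<\varepsilon<\frac12$, and take*
$$H=0,\qquad L=\tfrac12|2\rangle\langle1|-|1\rangle\langle2|,\qquad\rho_0=\operatorname{Diag}\{1-\varepsilon^2,\tfrac12\varepsilon^2,\tfrac12\varepsilon^2\}$$
*in the basis $|0\rangle,|1\rangle,|2\rangle$. Then $E_t^{\rm imp}\le2\varepsilon$ for all $t$, whereas $E_T^{\rm ear}>1-\varepsilon$ at $T=4\log(4/\varepsilon^3)$.*

*Proof.* Let $P=|0\rangle\langle0|$. Both filters are diagonal and deterministic; write $p_i$ for their entries. Under (3), both $p_0$ and $p_1+p_2$ are constant. Thus $P\psi_t=P\varphi_t$ and $\|(I-P)\psi_t\|_F=\varepsilon$, so (6) gives $E^{\rm imp}_t\le2\varepsilon$.

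We have $L^\dagger L+L^2=\operatorname{Diag}\{0,-\frac14,\frac12\}$. Under (4), therefore, $p_0$ is constant and $\dot p_1=p_1/4$. At time $T$ we have $p_1=2/\varepsilon$, so the normalized weight of $|0\rangle$ is at most $\varepsilon/2$. Apply (17). $\square$

## 6 Conclusions

When the submanifold operators span an algebra containing the identity, no estimator on the same family can improve on the filter of Gao et al. (2020) by more than Corollary 4.1 allows. That bound is attained, up to a constant, by a qubit under feedback. Without the algebra condition, or with the earlier drift, the tracking time can be logarithmic.

Three questions remain open: (i) the exact tracking time for constant Hamiltonians and general $L$, which our results place between $c\varepsilon^{-1/2}$ and $C\varepsilon^{-1}$; (ii) whether the logarithm in Theorem 4.2 is needed; and (iii) the extension to several or imperfect detectors.

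## Appendix

**Proof of Proposition 2.1.** The argument is of the monotonicity type used for reflected equations in convex sets (Tanaka, 1979). For any solution, (8) gives $d\|\psi\|_F^2=2\langle\psi,L\psi\rangle dY$. So $\|\psi\|_F^2$ is a positive multiple of a stochastic exponential with bounded integrand. For two solutions,
$$d\|\psi-\psi'\|_F^2\doteq2\sum_j\big(\langle\nu_j,\nu_j'\rangle dt-x_j\,dk_j'-x_j'\,dk_j\big). \tag{18}$$
The densities of the absolutely continuous parts satisfy
$$x_j\dot k_j'+x_j'\dot k_j\ge2\big(x_j\dot k_j\,x_j'\dot k_j'\big)^{1/2}=\|\nu_j\|_F\|\nu_j'\|_F ,$$
and the singular parts are nonnegative. Hence the right side of (18) is nonpositive. This proves the supermartingale property and uniqueness.

For existence, fix $0<\kappa<\min\{1,\min_jx_j(0)\}$. Solve (8) while all $x_j>\kappa$, where its coefficients are locally Lipschitz. Whenever some $x_j$ hits $\kappa$, reset it to $2\kappa$ and add $\kappa$ to $k_j$. Each reset raises $x_j^2$ by $3\kappa^2$. Stop the process when its norm or the number of resets reaches $N$. The stopped process satisfies
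$$\mathbb E\|\psi_t\|_F^2\le\|\psi_0\|_F^2+3\kappa\,\mathbb E\sum_jk_j(t),\qquad
\mathbb E\sum_jk_j(t)\le\sqrt m\Big(\mathbb E\|\psi_t\|_F+\tfrac32\int_0^t\mathbb E\|\psi_s\|_F\,ds\Big).$$
The second inequality comes from summing the coordinates of (8). Gronwall's lemma bounds both quantities on $[0,T]$, uniformly in $N$ and $\kappa$. Thus the process $\psi^\kappa$ exists for all time, with finitely many resets on bounded intervals.

Between resets, (18) applies to $\psi^\kappa$ and $\psi^{\kappa'}$. A reset of $\psi^\kappa$ raises their squared distance by at most $3\kappa^2$. Therefore
$$\mathbb E\|\psi^\kappa_\zeta-\psi^{\kappa'}_\zeta\|_F^2=O(\kappa+\kappa'),$$
uniformly over stopping times $\zeta\le T$. So $\psi^\kappa$ converges uniformly on $[0,T]$ in probability as $\kappa\to0$.

By the first equation in (8), $k^\kappa$ converges as well. The limits are continuous and the $k_j$ are nondecreasing. Each $\psi^\kappa$ satisfies the integral form of (7) up to an error of at most $3\kappa k_j^\kappa$, so the limit satisfies (7). Comparison with Itô's formula for $x_j^2$ gives $2x_j\,dk_j=\|\nu_j\|_F^2\,dt$. $\square$

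**Proof of Lemma 3.1.** We use the representation of the polar factor by the matrix sign function (Higham, 2008), and square-integral resolvent estimates in the style of Kato (1966).

*Step 1. Construction and proof of (i).* Put $\tau=a^\dagger a$ and write $a=v\tau^{1/2}$, where $v$ is an isometry on the support of $\tau$. On that support,
$$M:=a^\dagger Ka=\tau^{1/2}(I+X)\tau^{1/2},\qquad X=v^\dagger(K-I)v,$$
and $M$ is invertible. Define $W=W_a(K)$ to be $M^\dagger(MM^\dagger)^{-1/2}$ there, and the identity on $\ker\tau$. Then
$$a^\dagger KaW\ge0. \tag{19}$$
Still working on the support, set
$$\mathcal T=\begin{pmatrix}\tau&0\\0&\tau\end{pmatrix},\quad
\mathcal M_0=\begin{pmatrix}0&\tau\\\tau&0\end{pmatrix},\quad
\mathcal X=\begin{pmatrix}0&X\\X^\dagger&0\end{pmatrix},\quad
\mathcal M=\mathcal M_0+\mathcal T^{1/2}\mathcal X\mathcal T^{1/2}.$$
The matrix $W$ is the lower left block of
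$$\operatorname{sgn}\mathcal M=\frac1\pi\,\mathrm{p.v.}\!\int_{\mathbb R}(\mathcal M-\mathrm iu)^{-1}du .$$
The resolvent $R=(\mathcal M_0-\mathrm iu)^{-1}$ commutes with $\mathcal T$, and $R^\dagger R=(\mathcal T^2+u^2)^{-1}$. In particular $\|\mathcal TR\|\le1$. The resolvent expansion gives
$$\operatorname{sgn}\mathcal M-\operatorname{sgn}\mathcal M_0=\sum_{q\ge1}\frac{(-1)^q}\pi\int_{\mathbb R}R\,\mathcal T^{1/2}\mathcal X(\mathcal TR\mathcal X)^{q-1}\mathcal T^{1/2}R\,du. \tag{20}$$
For $|s|<\frac12$ and any vector $w$, the spectral theorem gives
$$\int_{\mathbb R}|u|^{-2s}\|\mathcal T^{1/2+s}Rw\|^2\,du=\frac\pi{\cos\pi s}\|w\|^2 ,$$
and the same holds with $R^\dagger$ in place of $R$.

Multiply the $q$th term of (20) by $\mathcal T^s$ on the left and $\mathcal T^{-s}$ on the right. Apply the Cauchy–Schwarz inequality, using the last identity once with $s$ and once with $-s$. The resulting matrix has norm at most $\|X\|^q/\cos\pi s$. The same argument bounds the corresponding real $q$-linear map in $X_1,\dots,X_q$ by $\prod_i\|X_i\|/\cos\pi s$.

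Taking $s=0$, the series may be differentiated term by term, which proves smoothness and (i). For $\|K-I\|\le\eta\le\frac12$ we also obtain
$$\|\tau^s(W-I)\tau^{-s}\|\le2\eta/\cos\pi s. \tag{21}$$

*Step 2. A weighted estimate.* Put $\ell=\log(1/\varepsilon)\ge2$, $\eta=c_0/\ell$ and $s=\frac12-\frac1{2\ell}$. Then $\cos\pi s\ge1/\ell$. Let $Z=U-I$, $y=\|aZ\|_F$ and $y_0=\varepsilon\|a\|_F$. Write $\|\cdot\|_p$ for the Schatten norms. The three-lines theorem for these norms (Simon, 2005), applied to $z\mapsto\tau^{z/2}Z$, gives
$$\|\tau^sZ\|_{1/s}\le\|Z\|^{1/\ell}\,y^{1-1/\ell}.$$
By Hölder's inequality and (21),
$$\|a(W-I)Z\|_F\le\|\tau^{1/(2\ell)}\|_{2\ell}\cdot2\ell\eta\cdot\|\tau^sZ\|_{1/s}\le2c_0\,(2\|a\|_F)^{1/\ell}\,y^{1-1/\ell}.$$
Now $(b-a)Z=Ka(W-I)Z+(K-I)aZ$, while $y\le2\|a\|_F$ and $\|a\|_F^{1/\ell}=e\,y_0^{1/\ell}$. For a small enough absolute $c_0$ it follows that
$$\|(b-a)Z\|_F\le\tfrac12\,y_0^{1/\ell}y^{1-1/\ell}\le\tfrac12(y+y_0). \tag{22}$$

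*Step 3. Proof of (ii).* By (19), $a^\dagger b$ is self-adjoint. Since $ZZ^\dagger=2I-U-U^\dagger$, estimate (22) gives
$$\langle a,b-bU\rangle=\tfrac12\langle aZ,bZ\rangle\ge\tfrac14(y^2-y_0y).$$
Write $a=\chi_0+w_0$ and $bU=\chi_1+w_1$, where $\chi_0,\chi_1$ are the nearest points of $V_+$. Then $b-bU=(\chi_1+w_1)Z^\dagger$, so
$$\langle a,b-bU\rangle=\langle\chi_0,\chi_1Z^\dagger\rangle+\langle w_0,\chi_1Z^\dagger\rangle+\langle aZ,w_1\rangle .$$
The first term is nonpositive by (5). Moreover $\|\chi_1Z^\dagger\|_F\le\|bZ\|_F+2\|w_1\|_F$, and (22) gives $\|bZ\|_F\le\frac12(3y+y_0)$. Therefore
$$\tfrac14(y^2-y_0y)\le\|w_0\|_F\big(\tfrac12(3y+y_0)+2\|w_1\|_F\big)+y\|w_1\|_F .$$
Hence $y\le C(y_0+\|w_0\|_F+\|w_1\|_F)$. The same bound follows for $\|bZ\|_F=\|b-bU\|_F$. $\square$

**Proof of Theorem 3.1.** Choose, as a Borel function of $\varphi_t$, a unitary $U_t$ that minimizes $\mu(\varphi_tU)$. Call the minimum $\mu_t$, so that $\mathbb E\mu_t^2\le\varepsilon^2$. At grid times put $\xi_{t_i}=\varphi_{t_i}U_{t_i}$.

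Fix a step. Let $a=\xi_{t_i}$ and $y_t=Y_t-Y_{t_i}$, and let $K_t$ be the propagator of (2) from time $t_i$. Following Doss (1977), put $\hat K_t=e^{-Ly_t}K_t$. It solves the ordinary differential equation
$$\frac d{dt}\hat K_t=e^{-Ly_t}\big(G_t-\tfrac12L^2\big)e^{Ly_t}\hat K_t .$$
Until $|y|$ reaches one, we therefore have $\|\hat K_t-I\|\le Ch$ and $\|K_t-I\|\le C(h+|y_t|)$.

Let $\zeta$ be the first time at which $|y_t|=c_1/\ell$. Choose $c_1$ small, and then choose the constant in $h=c\ell^{-3}$ small. This ensures that $\|K_{t\wedge\zeta}-I\|\le c_0/\ell$ on the step and that, conditionally on the past at time $t_i$,
$$\Pr(\zeta\le t_{i+1})\le2\exp\big(-c_1^2/(2h\ell^2)\big)\le2\varepsilon^4 .$$
On the step define
$$W_t=W_a(K_{t\wedge\zeta}),\qquad\xi_t=K_taW_t .$$
By Itô's formula and Lemma 3.1(i), $dW=W(\Omega\,dt+B\,dY)$ with $\|B\|+\|\Omega\|\le C$. The identity $W^\dagger W=I$ gives the rest of (11), and the product rule gives (10).

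The matrix $\varphi_tU_t$ equals $\xi_t$ times a unitary on the right. On $\{\zeta>t\}$, Lemma 3.1(ii) therefore gives
$$\|\xi_t-\varphi_tU_t\|_F\le C\big(\mu_{t_i}+\mu_t+\varepsilon\|a\|_F\big).$$
On the complement, the left side is at most $2\|\varphi_t\|_F$. The conditional fourth moment of $\|\varphi_t\|_F$ is at most $C\|a\|_F^4$, because $\|\varphi\|_F^2$ is a stochastic exponential with integrand bounded by two. The conditional Cauchy–Schwarz inequality and $\mathbb E\|a\|_F^2=1$ now yield
$$\mathbb E\|\xi_t-\varphi_tU_t\|_F^2\le C\varepsilon^2 .$$
This holds throughout the step, including for the left limit at $t_{i+1}$. Both bounds in (9) follow.

If $L=L^\dagger\in\mathcal A$, take instead $h=c/\ell$. Let $\zeta$ be the first time at which $|y_t|=1$, and put $W_t=W_a(\hat K_{t\wedge\zeta})$. For small $c$ we have $\|\hat K_{t\wedge\zeta}-I\|\le c_0/\ell$, and the same probability bound holds. The process $W$ has finite variation, so $B=0$. Before $\zeta$, the matrices $e^{\pm Ly_t}$ preserve $V_+$ and have norm at most $e$. Applying Lemma 3.1(ii) to $b=\hat K_taW_t=e^{-Ly_t}\xi_t$ gives the same estimates. $\square$

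## References

Amini N. H., Mason P. & Ramadan I. (2024). Feedback stabilization via a quantum projection filter. arXiv:2405.07379.

Armstrong J. & Brigo D. (2019). Optimal approximation of SDEs on submanifolds: the Itô-vector and Itô-jet projections. *Proceedings of the London Mathematical Society*, 119, 176–213.

Brigo D., Hanzon B. & LeGland F. (1999). Approximate nonlinear filtering by projection on exponential manifolds of densities. *Bernoulli*, 5, 495–534.

Doss H. (1977). Liens entre équations différentielles stochastiques et ordinaires. *Annales de l'Institut Henri Poincaré B*, 13, 99–125.

Emerson J. (2026). Finite realizations and effective memory in nonlinear quantum filtering. arXiv:2609.09663.

Falk R. S. (1974). Error estimates for the approximation of a class of variational inequalities. *Mathematics of Computation*, 28, 963–971.

Fuchs C. A. & van de Graaf J. (1999). Cryptographic distinguishability measures for quantum-mechanical states. *IEEE Transactions on Information Theory*, 45, 1216–1227.

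Gao Q., Zhang G. & Petersen I. R. (2019). An exponential quantum projection filter for open quantum systems. *Automatica*, 99, 59–68.

Gao Q., Zhang G. & Petersen I. R. (2020). An improved quantum projection filter. *Automatica*, 112, 108716. arXiv:1909.13524.

Grigoletto T., Pellegrini C. & Ticozzi F. (2025). Quantum model reduction for continuous-time quantum filters. arXiv:2501.13885.

Higham N. J. (2008). *Functions of Matrices: Theory and Computation*. Philadelphia: SIAM.

Kato T. (1966). Wave operators and similarity for some non-selfadjoint operators. *Mathematische Annalen*, 162, 258–279.

Lubich C. (2005). On variational approximations in quantum molecular dynamics. *Mathematics of Computation*, 74, 765–779.

Ramadan I., Amini N. H. & Mason P. (2023). Exact solution and projection filters for open quantum systems subject to imperfect measurements. arXiv:2311.15015.

Rouchon P. (2011). Fidelity is a sub-martingale for discrete-time quantum filters. *IEEE Transactions on Automatic Control*, 56, 2743–2747.

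Sarlette A., Elouard C. & Rouchon P. (2025). Confinement to deterministic manifolds and low-dimensional solution formulas for continuously measured quantum systems. arXiv:2503.08296.

Simon B. (2005). *Trace Ideals and Their Applications*, 2nd ed. Providence: American Mathematical Society.

Tanaka H. (1979). Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Mathematical Journal*, 9, 163–177.

Uhlmann A. (1976). The "transition probability" in the state space of a \*-algebra. *Reports on Mathematical Physics*, 9, 273–279.

Uhlmann A. (1986). Parallel transport and "quantum holonomy" along density operators. *Reports on Mathematical Physics*, 24, 229–240.

van Handel R. & Mabuchi H. (2005). Quantum projection filter for a highly nonlinear model in cavity QED. *Journal of Optics B*, 7, S226–S236.
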